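# Selective Nonparametric Regression via Filtering: The Minimax Risk–Coverage Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstention rules for regression are built to avoid noisy inputs. On the inputs they accept, their guarantees retain the usual estimation error $n^{-2s/(2s+d)}$ for an $s$-smooth function of $d$ variables. We determine how far abstention can lower this error. Given the design, a rule that accepts on a convex set of responses cannot improve its order at all; this covers the variance test of Noskov, Fishkov and Panov. Other rules can, even when the noise variance is constant. At acceptance probability $\kappa\ge1/n$, the minimax error of an accepted prediction has order
$$n^{-\frac{2s}{2s+d}}\,\bigl(\log(e/\kappa)\bigr)^{-\frac{\min(2s,d)}{2s+d}},$$
with an additional iterated logarithm to the power $3/2$ when $d=2s$. For $d\ne2s$ we also find the rate when coverage is required on every training set, and the rate of estimation at a point that the learner chooses. The optimal rule prefers samples on which estimates with different bandwidths disagree.

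**Keywords:** nonparametric regression, selective regression, minimax lower bounds, risk–coverage trade-off, post-selection

## 1. Introduction

The squared error of a prediction consists of the noise variance and the error in estimating the regression function. A learner who may abstain can reduce the first part by declining noisy inputs. It is less clear whether abstention can reduce the second, since the learner would have to recognize the samples on which its estimate happens to be good. This work answers that question for Hölder classes.

**Related Works.** Rejection at a fixed cost goes back to Chow (1970). El-Yaniv and Wiener (2010) studied the trade-off between risk and coverage in noise-free classification, and Wiener and El-Yaniv (2012) used rejection to track the best regressor in a class. Recent minimax results on abstention, such as Kalan et al. (2026) and Jiang (2026), concern classification.

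The closest papers are Zaoui et al. (2020) and Noskov et al. (2023). The first thresholds an estimate of the conditional variance so as to reach a prescribed coverage. The second tests the value of the variance and bounds the excess Chow risk at a given point. Both bounds contain the ordinary regression rate, and neither paper proves a minimax lower bound. Without abstention that rate is optimal (Stone, 1980); see Young (2026) for recent work on the constant.

Our upper bound borrows a device from quantum optics. Fiurášek and Cerf (2012) emulate a noiseless amplifier by keeping a Gaussian measurement with a probability that grows with its size. The scalar filter in Section 3.1 is a truncated form of theirs. Gendra et al. (2012) study related gains from abstention in quantum state estimation. Differences between estimates at successive bandwidths are familiar from Lepski (1990). To our knowledge, the rates and lower bounds below are new.

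**Setup.** For a regression function $f$ with bounded Hessian, the excess risk of Noskov et al. (2023) contains the term $\mathbb E[(\widehat f(x)-f(x))^2\,\mathbb 1\{\text{accept}\}]$. They control it by separating the error from the indicator, which leads to the rate $n^{-4/(d+4)}$. We ask how much can be gained from dependence between the two factors.

Our **contributions** are as follows.

- We find the minimax error of an accepted prediction as a function of the acceptance probability. Its form changes at $d=2s$, which is dimension four for a bounded Hessian. The upper bound allows unknown heteroskedastic noise with four moments.
- We obtain matching bounds when coverage is required on every training set, including the extreme case of a single accepted point, provided $d\ne2s$.
- We prove that, given the design, convex acceptance regions such as that of the variance test obtain none of this gain.

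Section 2 states the problem and Section 3 constructs the rule. Section 4 presents the results and Section 5 concludes. Complete proofs are in the appendices.

## 2. Regression with Abstention

We observe $n$ independent copies $(X_i,Y_i)$ of the following pair.

**Model 1.** The covariate $X\in[0,1]^d$ has law $P_X$ with density $p$, and $Y=f(X)+\sigma(X)\varepsilon$. Given $X$, the noise $\varepsilon$ has mean $0$, variance $1$ and fourth moment at most a fixed $K\ge3$.

A *rule* consists of a prediction $\widehat f(x)$ and an abstention indicator $\widehat\alpha(x)$. Both may be randomized. Its acceptance probability and *selective error* at $x$ are
$$\pi(x)=\mathbb P\bigl(\widehat\alpha(x)=0\bigr),\qquad \mathcal S(x)=\mathbb E\bigl[(\widehat f(x)-f(x))^2\mid\widehat\alpha(x)=0\bigr].$$
An accepted prediction has mean squared loss $\sigma^2(x)+\mathcal S(x)$. If abstention costs $\lambda$ and $\sigma^2(x)=\lambda-\Delta<\lambda$, the expected excess Chow risk is therefore
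$$\mathbb E\,\mathcal E_\lambda(x)=\pi(x)\,\mathcal S(x)+(1-\pi(x))\,\Delta.\tag{1}$$

The quantity $\mathcal S(x)$ conditions on an event that may be rare among training sets. A second criterion avoids this. Let $\mathcal A=\{x:\widehat\alpha(x)=0\}$. A rule has *coverage* $\kappa$ if $P_X(\mathcal A)\ge\kappa$ almost surely, and its error is then
$$\overline{\mathcal S}=\mathbb E\Bigl[\frac1{P_X(\mathcal A)}\int_{\mathcal A}(\widehat f-f)^2\,dP_X\Bigr].$$

For smoothness $s>0$, put
$$\bar h=n^{-\frac1{2s+d}},\qquad r_n=n^{-\frac{2s}{2s+d}},\qquad\gamma=\frac{\min(2s,d)}{2s+d},\qquad L=\log\frac e\kappa .$$
Both criteria will be governed by
$$\psi_n(L)=\begin{cases}r_nL^{-\gamma},&d\ne2s,\\ r_nL^{-1/2}(\log eL)^{3/2},&d=2s.\end{cases}$$

## 3. Abstention via Filtering

### 3.1 Construction of the Filter

Consider one Gaussian observation with standard deviation $\tau$ and a mean known to lie in $[-b,b]$. For a target accuracy $0<\delta\le\min(\tau,b)$, define
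$$g=\frac{\tau^2}{\delta^2},\qquad R=\frac{2\tau b}{\delta^2},\qquad A(z)=\exp\Bigl\{\frac12\Bigl(1-\frac1g\Bigr)\Bigl(\frac{z^2}{\tau^2}-R^2\Bigr)\Bigr\}\,\mathbb 1\{|z|\le R\tau\}.\tag{2}$$

**Proposition 1.** *Let $Z\sim\mathcal N(\theta,\tau^2)$ with $|\theta|\le b$, and accept with probability $A(Z)$. Then acceptance has probability at least $e^{-R^2}$. Given acceptance, $Z/g$ has the law $\mathcal N(\theta,\delta^2)$ conditioned on $[-2b,2b]$. As an estimate of $\theta$, it then has mean squared error at most $2\delta^2$ and absolute bias at most $\delta^2/b$.*

The filter needs a bound on $\theta$. The value $f(x)$ has no useful one, but the difference between two smoothed versions of $f(x)$ does. We therefore filter such differences.

### 3.2 Abstention Algorithm

The rule has a budget $\Lambda$, which will be proportional to $L$. It also uses the bounds $H$ and $v_\pm$ from Section 4 and two large constants $C_0,C_1$ fixed in Appendix B.1. Set
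$$\delta^2=\psi_n(\Lambda),\qquad h_j=2^{-j}(n\delta^2)^{-1/d},\qquad J=\min\{j:h_j^s\le\delta\}.$$
Split the sample into two halves.

The first half gives a variance estimate $\widehat v$. Arrange its points within sup-distance $n^{-1/(2d)}$ of $x$ in disjoint pairs. Divide the values $(Y_i-Y_{i'})^2/2$ into $\lfloor n^{1/4}\rfloor$ equal blocks, discarding leftovers. Let $\widehat v$ be the median of the block means, clipped to $[v_-,v_+]$.

On the second half, for $0\le j\le J$, fit a polynomial of degree $\ell=\lceil s\rceil-1$ by ordinary least squares in the cube $W_j=\{u:\|u-x\|_\infty\le h_j\}$. Write its value at $x$ as $\langle w_j,Y\rangle$. Put $a_0=w_0$ and $a_j=w_j-w_{j-1}$.

The design is *regular at $x$* if the following hold:

- at least $\sqrt n/C_0$ points are available for $\widehat v$;
- each $W_j$ contains at most $C_0nh_j^d$ points of the second half;
- each matrix $(nh_j^d)^{-1}\sum_{X_i\in W_j}U(\frac{X_i-x}{h_j})U(\frac{X_i-x}{h_j})^\top$ has smallest eigenvalue at least $1/C_0$. Here the sum is over the second half, and $U$ lists the monomials of degree at most $\ell$.

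Finally, define
$$\tau_j^2=\frac{C_1}{nh_j^d},\qquad b_j=C_1h_j^s,\qquad \delta_j^2=\delta^2\,\frac{(\tau_jb_j)^{2/3}}{\sum_{l=1}^J(\tau_lb_l)^{2/3}}.$$
For $1\le j\le J$, let $g_j,R_j,A_j$ be given by (2) with parameters $\tau_j,b_j,\delta_j$.

> **Algorithm 1: Acceptance filtering**
>
> 1. If the design is not regular at $x$, abstain.
> 2. Draw independent standard normal $G_0,\dots,G_J$ and set $Z_j=\langle a_j,Y\rangle+(\tau_j^2-\widehat v\,\|a_j\|^2)^{1/2}G_j$.
> 3. Accept with probability $\prod_{j=1}^JA_j(Z_j)$.
> 4. On acceptance, predict $\widetilde f=Z_0+\sum_{j=1}^JZ_j/g_j$, clipped to $[-H,H]$.

Up to its cutoff, $A_j$ increases with $|Z_j|$. The rule thus favors samples on which neighboring bandwidths give conflicting answers.

## 4. Theoretical guarantees

**Assumption 1.** The function $f$ and its partial derivatives up to order $\ell$ are bounded by $H$. Those of order $\ell$ are $(s-\ell)$-Hölder with constant $H$.

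The case $s=2$ corresponds to the bounded Hessian of Noskov et al. (2023). We need less smoothness of the variance and the density than they do, but we keep both away from zero.

**Assumption 2.** The function $\sigma^2$ is $H$-Lipschitz with values in $[v_-,v_+]\subset(0,\infty)$.

**Assumption 3.** The density $p$ takes values in $[p_-,p_+]\subset(0,\infty)$.

Let $\mathcal P$ be the class of laws satisfying Model 1 and Assumptions 1–3, and let $\mathcal P_G$ be its subclass with Gaussian noise. Constants $c,C$ and those implied by $\asymp$ depend only on $s,d,H,K,v_\pm,p_\pm$. Throughout, $n$ exceeds such a constant. The lower bounds hold already for Gaussian noise with any known constant variance in $[v_-,v_+]$ and any known admissible density.

**Theorem 2 (a given point).** *There is $c_*>0$ with the following property. Let either $\mathcal Q=\mathcal P$ and $1\le L\le\log n$, or $\mathcal Q=\mathcal P_G$ and $1\le L\le n^{c_*}$. Then for every $x\in[0,1]^d$,*
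$$\inf\ \sup_{\mathcal Q}\ \mathcal S(x)\asymp\psi_n(L),$$
*where the infimum is over rules with $\pi(x)\ge\kappa$ throughout $\mathcal Q$.*

For $d>2s$, abstention is worth as much as multiplying the sample size by $L$. For $d<2s$, the multiplier is $L^{d/(2s)}$. The same gain is available without conditioning on rare training sets.

**Theorem 3 (fixed coverage).** *Let $d\ne2s$ and $0<\kappa\le1$. Over rules with coverage $\kappa$ throughout $\mathcal P$,*
$$\inf\ \sup_{\mathcal P}\ \overline{\mathcal S}\asymp\psi_n\bigl(\min(L,\log n)\bigr).$$
*If the learner outputs just one point $\widehat x\in[0,1]^d$ and one value $\widehat y$, then*
$$\inf_{\widehat x,\widehat y}\ \sup_{\mathcal P}\ \mathbb E\bigl(\widehat y-f(\widehat x)\bigr)^2\asymp\psi_n(\log n).$$
*For $d=2s$ the upper bounds remain valid, and the lower bounds hold with the factor $(\log eL)^{3/2}$ removed from the definition of $\psi_n(L)$.*

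Table 1 places the second rate beside the two classical ones.

| Where the error is measured | $d\le3$ | $d\ge5$ |
|---|---|---|
| Worst point (Stone, 1982) | $(\log n)^{4/(d+4)}$ | $(\log n)^{4/(d+4)}$ |
| Given point (Stone, 1980) | $1$ | $1$ |
| Point chosen by the learner | $(\log n)^{-d/(d+4)}$ | $(\log n)^{-4/(d+4)}$ |

*Table 1: Minimax squared error divided by $n^{-4/(d+4)}$, for $s=2$ and Gaussian noise.*

We turn to the variance test. For a given design and bandwidth, the rule of Noskov et al. (2023) accepts when
$$\sum_i\omega_iY_i^2-\Bigl(\sum_i\omega_iY_i\Bigr)^2$$
is below a threshold, where $\omega_i$ are the Nadaraya–Watson weights. This quadratic form is positive semidefinite, so the acceptance region is convex and its indicator is log-concave.

**Theorem 4 (convex rules gain nothing).** *Fix a design with at most $2^{d+1}p_+n\bar h^d$ points within sup-distance $\bar h$ of $x$. Suppose that the probability of acceptance given the sample is a log-concave function of $(Y_1,\dots,Y_n)$ that is not zero almost everywhere. Then for any predictor,*
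$$\sup_{\mathcal P_G}\ \mathbb E\bigl[(\widehat f(x)-f(x))^2\mid X_1,\dots,X_n,\ \widehat\alpha(x)=0\bigr]\ge c\,r_n.$$

The design condition holds with probability tending to one, and the bound does not depend on how rarely the rule accepts. The analysis of Algorithm 1 is also conditional on the design. Thus, as $\kappa\to0$, it improves in order on every convex rule under the same criterion.

Theorem 2 also describes the Chow risk when the gap $\Delta$ is known and smaller than the estimation error. Always abstaining has excess risk $\Delta$. One can do strictly better, but only by an exponentially small fraction.

**Corollary 5.** *Let $d\ne2s$, $\lambda-\Delta\in[v_-,v_+]$ and $n^{-c}r_n\le\Delta\le c\,r_n$. With the supremum taken over laws in $\mathcal P_G$ satisfying $\sigma^2(x)=\lambda-\Delta$,*
$$\Delta\bigl(1-e^{-c(r_n/\Delta)^{1/\gamma}}\bigr)\le\inf\,\sup\,\mathbb E\,\mathcal E_\lambda(x)\le\Delta\bigl(1-e^{-C(r_n/\Delta)^{1/\gamma}}\bigr).$$

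Finally, the gain depends on the derivatives being bounded uniformly rather than on average.

**Proposition 6.** *Let $s$ be an integer and $1\le q<\infty$. Replace Assumption 1 by the requirement that $f$ be smooth with $\|f\|_{W^{s,q}([0,1]^d)}\le H$. Then both minimax errors in Theorem 3 are at least $c_q\,r_n$, for every $\kappa$.*

### 4.1 Sketch of the Proof

To reach accuracy $\delta$, the rule must filter every bandwidth at which both noise and bias exceed $\delta$. By Proposition 1, bandwidth $h$ lowers the logarithm of the acceptance probability by about
$$\frac{\tau^2b^2}{\delta^4}\asymp\frac{h^{2s-d}}{n\delta^4}.$$
The largest bandwidth dominates when $d<2s$ and the smallest when $d>2s$. When $d=2s$, all $J\asymp\log L$ bandwidths cost the same. Each must then reach squared error $\delta^2/J$, for a total cost of $J^3/(n\delta^4)$. Equating the cost to $L$ gives $\psi_n(L)$.

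For the lower bound, we give local bumps independent Gaussian heights, truncated far out in the tail. A Gaussian posterior has the same variance whatever the responses are. Selection therefore helps only when the data push the posterior to the truncation point, and we make this less likely than $\kappa/2$.

## 5. Conclusion

Abstention can reduce the estimation error in nonparametric regression, by exactly the factor in Theorem 2. The factor is logarithmic in the coverage, so rejecting a fixed fraction of inputs cannot improve the rate in $n$. Algorithm 1 shows that the lower bound is attained. It uses the parameters of the class, and we do not propose it as a practical method.

Two cases remain open. For fixed coverage at $d=2s$, our bounds differ by a factor of at most $C(\log\log n)^{3/2}$. At a given point, we do not determine the rate for $L$ beyond the ranges in Theorem 2.

## Appendix A. The scalar filter

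Write $\varphi$ for the standard normal density in any dimension.

**Lemma 7.** *Let $\xi$ be a standard normal variable conditioned on an interval containing $[-t,t]$, where $t\ge1$. Then $\mathbb E\xi^2\le2$, $|\mathbb E\xi|\le1/t$ and $\operatorname{Var}\xi\ge1/7$.*

*Proof.* The interval has Gaussian mass at least $1/2$, which gives the first bound. Integrating $u\varphi(u)$ over it gives $|\mathbb E\xi|\le2\varphi(t)\le1/t$. The density of $\xi$ is at least $\varphi(1)$ on $[-1,1]$, so $\mathbb E(\xi-a)^2\ge\frac23\varphi(1)>\frac17$ for every $a$. ∎

*Proof of Proposition 1.* We have $g\ge1$, $R\ge2$ and $R\tau=2gb$. Hence $R\tau-|\theta|\ge R\tau/2\ge\tau$, and $\mathbb P(|Z|\le R\tau)\ge1/2$. On this event $A(Z)\ge e^{-R^2/2}$. Acceptance therefore has probability at least $\frac12e^{-R^2/2}\ge e^{-R^2}$.

Given acceptance, $Z$ has density proportional to
$$\exp\Bigl\{-\frac{z^2}{2g\tau^2}+\frac{z\theta}{\tau^2}\Bigr\}\,\mathbb 1\{|z|\le2gb\}.$$
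This is $\mathcal N(g\theta,g\tau^2)$ conditioned on $[-2gb,2gb]$. Divide by $g$ and apply Lemma 7 with $t=b/\delta$. ∎

## Appendix B. Upper bounds

### B.1 Bandwidths, weights and the variance estimate

Fix $0<\nu<\min\{\frac18,\frac{\min(1,s)}{2(2s+d)}\}$. Suppose $\Lambda_0\le\Lambda\le n^{c_*}$, where $\Lambda_0$ is a large constant and $c_*<\nu$ is a small one. Then $\rho=r_n/\delta^2$ lies in $(1,\Lambda]$, and
$$h_0=\bar h\rho^{1/d},\qquad h_J\asymp\bar h\rho^{-1/(2s)},\qquad 1\le J\le C\log\Lambda,\qquad h_0\le n^{-\nu},\qquad nh_J^d\ge n^{2\nu}.$$

**The design.** Each $W_j\cap[0,1]^d$ contains a cube of side $h_j$ with a vertex at $x$. The expected normalized Gram matrices are therefore bounded below by a positive multiple of the identity. Apply Bernstein's inequality to their entries and to the counts. For large $C_0$, the design is regular except with probability $\frac12e^{-n^\nu}$.

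**The variance estimate.** Condition on a regular design. The values $(Y_i-Y_{i'})^2/2$ are independent and have bounded variances. Their means are within $Cn^{-\min(1,2s)/(2d)}$ of $\sigma^2(x)$. Each block has at least $cn^{1/4}$ terms. By Chebyshev's inequality, each block mean is within $n^{-\nu}$ of $\sigma^2(x)$ with probability at least $3/4$. By Hoeffding's inequality, so is $\widehat v$, except with probability $e^{-cn^{1/4}}$.

Let $\mathcal G$ be generated by all covariates and the responses of the first half. Let $E_x\in\mathcal G$ be the event that the design is regular and $|\widehat v-\sigma^2(x)|\le n^{-\nu}$. We have shown that
$$\mathbb P(E_x^c)\le e^{-n^\nu}.\tag{3}$$

**The weights.** On a regular design, the least-squares formula gives $|w_{ji}|\le C/(nh_j^d)$. Hence $\sum_i|w_{ji}|\le C$ and $\|w_j\|^2\le C/(nh_j^d)$. The weights reproduce polynomials of degree $\ell$, so Taylor's theorem gives $|\sum_iw_{ji}f(X_i)-f(x)|\le Ch_j^s$.

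Put $\theta_j=\sum_ia_{ji}f(X_i)$. For a large enough $C_1\ge2^s$,
$$v_+\|a_j\|^2\le\frac{\tau_j^2}2,\qquad|\theta_j|\le b_j\ \ (j\ge1),\qquad\Bigl|f(x)-\sum_{j=0}^J\theta_j\Bigr|\le b_J.\tag{4}$$
Also $\delta_j\le\delta\le\min(\tau_j,b_j)$, so the algorithm is well defined.

The vectors $a_0,\dots,a_J$ are orthogonal. Indeed, $w_{ji}=Q_j(X_i)\mathbb 1\{X_i\in W_j\}$ for a polynomial $Q_j$ of degree at most $\ell$. For $l\ge j$, polynomial reproduction gives $\langle w_j,w_l\rangle=Q_j(x)$, which does not depend on $l$.

We call the fit with the single bandwidth $\bar h$ the *ordinary estimator*. It is clipped to $[-H,H]$ and set to zero if the count or eigenvalue condition fails at that bandwidth. By the same bounds, failure has probability at most $e^{-n^\nu}$, and otherwise its conditional mean squared error is at most $Cr_n$.

### B.2 The cost of filtering

By the choice of $\delta_j$,
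$$\sum_{j=1}^JR_j^2=\frac4{\delta^4}\Bigl(\sum_{j=1}^J(\tau_jb_j)^{2/3}\Bigr)^3\le\frac C{n\delta^4}\Bigl(\sum_{j=1}^Jh_j^{(2s-d)/3}\Bigr)^3.$$
Note that $\bar h^{2s-d}/n=r_n^2$. There are three cases.

- If $d<2s$, the sum is geometric and the bound is at most $Ch_0^{2s-d}/(n\delta^4)=C\rho^{(2s+d)/d}$.
- If $d>2s$, it is at most $Ch_J^{2s-d}/(n\delta^4)\le C\rho^{(2s+d)/(2s)}$.
- If $d=2s$, it is $CJ^3/(n\delta^4)$.

In each case $\delta^2=\psi_n(\Lambda)$ gives
$$\sum_{j=1}^JR_j^2\le C\Lambda.\tag{5}$$

### B.3 Analysis of the algorithm

**Proposition 8.** *Let $\Lambda\ge\Lambda_0$. Suppose that $\Lambda\le c_*\log n$, or that the noise is Gaussian and $\Lambda\le n^{c_*}$. Then on $E_x$,*
$$\pi_x:=\mathbb P(\mathrm{accept}\mid\mathcal G)\ge e^{-C_2\Lambda},\qquad\mathbb E\bigl[(\widehat f(x)-f(x))^2\,\mathbb 1\{\mathrm{accept}\}\mid\mathcal G\bigr]\le C\delta^2\pi_x.$$

*Proof.* Work conditionally on $\mathcal G$. Clipping only reduces the error, so it suffices to treat $\widetilde f$. Put $\zeta_j=(Z_j-\theta_j)/\tau_j$. Then $\widetilde f-f(x)=\tau_0\zeta_0+D$, where $\tau_0^2=C_1\delta^2$ and
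$$D=\sum_{j=1}^J\Bigl(\frac{Z_j}{g_j}-\theta_j\Bigr)+\Bigl(\sum_{j=0}^J\theta_j-f(x)\Bigr).$$

*Step 1: the ideal law.* Suppose first that $\zeta\sim\mathcal N(0,\mathbf I)$, and mark this law by a superscript $0$. Proposition 1 and (5) give $\pi^0\ge e^{-C\Lambda}$.

The filter is a product, so the coordinates stay independent given acceptance. The variances of the $Z_j/g_j$ sum to at most $2\delta^2$. Their absolute biases sum to at most $\sum_j\delta_j^2/b_j\le\delta$. With (4), this gives
$$\mathbb E^0[D^2\mid\text{accept}]\le2\delta^2+(\delta+b_J)^2\le C\delta^2.\tag{6}$$
The coordinate $\zeta_0$ is not filtered, so both claims hold for the ideal law.

*Step 2: the true covariance.* Let $B$ be the matrix with columns $a_j/\tau_j$. By orthogonality and (4), $\|B\|\le C$ and
$$\Sigma:=\operatorname{Cov}\zeta=\mathbf I+B^\top\operatorname{diag}\bigl(\sigma^2(X_i)-\widehat v\bigr)B.$$
Only points in $W_0$ contribute. Hence $\|\Sigma-\mathbf I\|\le Cn^{-\nu}$.

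*Step 3: Gaussian noise.* Here $\zeta\sim\mathcal N(0,\Sigma)$, and its density $q$ satisfies
$$|\log(q/\varphi)(\zeta)|\le Cn^{-\nu}\bigl(J+1+\|\zeta\|^2\bigr).$$
Where the filter is nonzero, $|\zeta_j|\le2R_j$ for $j\ge1$. By (5), the right side is at most $1+\zeta_0^2/4$ there.

Under the ideal law, $\zeta_0$ is independent of $D$ and of the filter. Consequently $\pi_x\ge e^{-1}\mathbb E^0[e^{-\zeta_0^2/4}]\,\pi^0\ge c\pi^0$. By (6), the expectation in the proposition is at most
$$e\,\mathbb E^0\bigl[e^{\zeta_0^2/4}(2\tau_0^2\zeta_0^2+2D^2)\,\mathbb 1\{\text{accept}\}\bigr]\le C\delta^2\pi^0\le C\delta^2\pi_x.$$

*Step 4: general noise.* Write $\zeta=\sum_i\sigma(X_i)\varepsilon_iB_i+\Gamma$, where $B_i$ are the rows of $B$ and $\Gamma$ is the added Gaussian noise. By (4), $\operatorname{Cov}\Gamma\succeq\mathbf I/2$.

For any measurable $F$ with values in $[0,1]$, the function $u\mapsto\mathbb EF(u+\Gamma)$ therefore has third derivatives along unit vectors bounded by an absolute constant. Following Lindeberg, replace the $\varepsilon_i$ by standard normal variables one at a time. The first two moments match, so Taylor's theorem bounds the total change in $\mathbb EF(\zeta)$ by
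$$C\sum_i\|B_i\|^3\le C\max_i\|B_i\|\sum_i\|B_i\|^2\le C(nh_J^d)^{-1/2}(J+1).$$
By Pinsker's inequality, $\mathcal N(0,\Sigma)$ is within $C\sqrt{J+1}\,n^{-\nu}$ of $\mathcal N(0,\mathbf I)$ in total variation. So the total variation distance $T$ between the true and ideal laws of $\zeta$ is at most $C\Lambda n^{-\nu}$. In particular, $|\pi_x-\pi^0|\le T$.

Now let $V=\delta^{-2}(\tau_0\zeta_0+D)^2\prod_jA_j(Z_j)$. Where the filter is nonzero, $|D|\le4\sum_{j\ge1}b_j\le\Lambda^C\delta$. Also $\mathbb E\zeta_0^4\le C$ under both laws. Thus $V$ has second moment at most $\Lambda^C$ under both, and the Cauchy–Schwarz inequality gives $|\mathbb EV-\mathbb E^0V|\le\Lambda^C\sqrt T$.

If $\Lambda\le c_*\log n$ with $c_*$ small, both differences are at most $\pi^0/2$. The claims now follow from Step 1. ∎

### B.4 Upper bound in Theorem 2

If $L$ is below a large constant, always accept and use the ordinary estimator. Otherwise run Algorithm 1 with $\Lambda=c_2L$, where $c_2=\min\{c_*,1/(2C_2)\}$. By (3) and Proposition 8,
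$$\pi(x)\ge\tfrac12e^{-L/2}\ge\kappa,\qquad\mathcal S(x)\le C\psi_n(c_2L)+\frac{4H^2e^{-n^\nu}}\kappa\le C\psi_n(L).$$
The same calculation applies conditionally on any regular design. ∎

### B.5 Upper bounds in Theorem 3

For bounded $L$, accept everywhere and use the ordinary estimator. Otherwise put
$$m=\lfloor\min(p_-/\kappa,\ n^{\nu/2})\rfloor,\qquad\Lambda=c_2\log m\asymp\min(L,\log n).$$
For $u\in[0,1/m)\times[0,1]^{d-1}$ and $1\le k\le m$, let $x_k$ be $u$ shifted by $(k-1)/m$ in the first coordinate.

Run Algorithm 1 at $x_1,\dots,x_{m-1}$, with auxiliary randomness that is independent across $k$ and shared across $u$. Keep the first accepted point. If there is none, keep $x_m$ and use the ordinary estimator there. Abstain at the other $m-1$ points. The accepted set always has Lebesgue measure $1/m$, so $P_X(\mathcal A)\ge p_-/m\ge\kappa$.

Fix $u$. Since $2\bar h\le2h_0<1/m$, the $m$ trials use disjoint responses of the second half and are independent given $\mathcal G$. Outside an event of probability $me^{-n^\nu}$, all the events $E_{x_k}$ with $k<m$ hold, as do the design conditions for the ordinary estimator. Then $\pi_{x_k}\ge m^{-1/2}$, and the conditional mean squared error at the kept point is at most
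$$C\delta^2\sum_{k<m}\pi_{x_k}\prod_{l<k}(1-\pi_{x_l})+Cr_n\prod_{l<m}(1-\pi_{x_l})\le C\delta^2+Cr_ne^{-(m-1)/\sqrt m}\le C\delta^2.$$
The last step uses $r_n\le\Lambda\delta^2$. The exceptional event adds at most $4H^2me^{-n^\nu}\le\delta^2$.

Integrating over $u$ gives $\overline{\mathcal S}\le C(p_+/p_-)\delta^2$. For a single chosen point, take $m=\lfloor n^{\nu/2}\rfloor$ and $u=0$. ∎

## Appendix C. Lower bounds

Throughout, the noise is Gaussian and $\sigma^2\equiv v\in[v_-,v_+]$. The word "data" includes the learner's auxiliary randomness. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and has support in $(-1,1)^d$.

### C.1 A prior whose posterior is rarely concentrated

Let $0<h\le1$ and $t\ge1$. For $k\in\{0,\dots,\lceil1/h\rceil\}^d$, put $\chi_k(u)=\chi(u/h-k)$. The disjoint cells $h(k+[-\frac12,\frac12)^d)$ cover $[0,1]^d$, and $\chi_k=1$ on cell $k$.

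The supports of the $\chi_k$ have bounded overlap. For a small constant $c_0$, the function $f_\theta=\sum_k\theta_k\chi_k$ therefore satisfies Assumption 1 whenever $|\theta_k|\le b:=c_0h^s$ for all $k$.

Let $I_k=v^{-1}\sum_i\chi_k(X_i)^2$. A binomial variable with mean $\mu$ exceeds $2\mu+t$ with probability at most $e^{-t}$. Hence $\mathbb P(I_k>\bar I)\le e^{-t}$ for $\bar I=C(nh^d+t)$. Draw the $\theta_k$ independently from $\mathcal N(0,\eta^2)$ conditioned on $[-b,b]$, where
$$\eta^2=\frac14\min\Bigl\{b^2,\ \frac1{\bar I},\ \frac b{\sqrt{2t\bar I}}\Bigr\}.\tag{7}$$

Define
$$S_k=\frac1v\sum_i\chi_k(X_i)\Bigl(Y_i-\sum_{l\ne k}\theta_l\chi_l(X_i)\Bigr).$$
Call cell $k$ *typical* if $I_k\le\bar I$ and $\eta^2|S_k|\le b/2$.

**Lemma 9.** *Each cell is atypical with probability at most $3e^{-t}$. For any functions $\widehat x\in[0,1]^d$, $\widehat y\in\mathbb R$ and $W\in[0,1]$ of the data,*
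$$\mathbb E\bigl[W(\widehat y-f_\theta(\widehat x))^2\bigr]\ge\frac{\eta^2}9\Bigl(\mathbb EW-\mathbb P(\widehat x\text{ lies in an atypical cell})\Bigr).$$
*All probabilities and expectations here include the prior.*

*Proof.* Given the design and $\theta$, we have $S_k=I_k\theta_k+\xi_k$ with $\xi_k\sim\mathcal N(0,I_k)$. If $I_k\le\bar I$ and $|\xi_k|\le\sqrt{2t\bar I}$, then (7) gives $\eta^2|S_k|\le b/4+b/4$. The Gaussian tail bound yields the first claim.

Now condition on the data and on all $\theta_l$ with $l\ne k$. This determines whether cell $k$ is typical and whether $\widehat x$ lies in it. The conditional law of $\theta_k$ is $\mathcal N(w^2S_k,w^2)$ conditioned on $[-b,b]$, where $w^{-2}=\eta^{-2}+I_k$.

For a typical cell, $|w^2S_k|\le b/2$ and $\frac45\eta^2\le w^2\le b^2/4$. By Lemma 7, the conditional variance of $\theta_k$ is at least $w^2/7\ge\eta^2/9$. On cell $k$, the function $f_\theta$ equals $\theta_k$ plus a known function. So the conditional mean squared error is at least $\eta^2/9$ whenever cell $k$ is typical and contains $\widehat x$. Multiply by $W$, take expectations and sum over $k$. ∎

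We now choose $h$, assuming $t\le2n^{c_*}$.

- If $d\le2s$, take $h=(t/n)^{1/(2s+d)}$. The three terms in (7) have orders $h^{2s}$, $h^{2s}/t$ and $h^{2s}/t$.
- If $d>2s$, take $h=(nt)^{-1/(2s+d)}$. They have orders $h^{2s}$, $th^{2s}$ and $h^{2s}$.

These orders use $nh^d\ge t$, which holds for small $c_*$. In both cases,
$$\eta^2\asymp r_nt^{-\gamma}.\tag{8}$$

### C.2 Lower bounds in Theorems 2 and 3

For Theorem 2, take $t=2L$, $\widehat x=x$ and $W=\mathbb 1\{\widehat\alpha(x)=0\}$. Then $\mathbb EW\ge\kappa$ and $3e^{-t}\le\kappa/2$. Lemma 9 gives
$$\sup_\theta\mathcal S(x)\ge\frac{\mathbb E[W(\widehat f(x)-f_\theta(x))^2]}{\mathbb EW}\ge\frac{\eta^2}{18}.\tag{9}$$
By (8), this proves the lower bound when $d\ne2s$, and also when $d=2s$ and $L$ is bounded.

For Theorem 3, take $W=1$. With $t=2\log n$, there are at most $(3/h)^d\le3^dn$ cells. All of them are typical with probability at least $1/2$, so every pair $(\widehat x,\widehat y)$ has Bayes risk at least $\eta^2/18$. This proves the bound for a chosen point.

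Given a rule with coverage $\kappa$, draw $\widehat x$ from $P_X(\cdot\mid\mathcal A)$ and put $\widehat y=\widehat f(\widehat x)$. The risk of this pair is $\overline{\mathcal S}$, which settles the case $L>\log n$. If $L\le\log n$, take $t=2L$. The conditional density of $\widehat x$ is at most $p/\kappa$, so it lies in an atypical cell with probability at most $3e^{-t}/\kappa\le1/2$. Lemma 9 and (8) finish the proof. ∎

### C.3 The critical dimension in Theorem 2

Let $d=2s$ and let $L\le n^{c_*}$ exceed a large constant. Then $\bar h^d=n^{-1/2}$. In this subsection set
$$J=\Bigl\lceil\frac{\log_2L}{4d}\Bigr\rceil,\qquad h_j=2^{-j}\bar h,\qquad\chi_j(u)=\chi\Bigl(\frac{u-x}{h_j}\Bigr),\qquad b_j=c_0h_j^s,\qquad\eta^2=c_1\sqrt{\frac J{nL}}.$$
Let $f_\theta=\sum_{j=1}^J\theta_j\chi_j$, with $\theta_j$ drawn independently from $\mathcal N(0,\eta^2)$ conditioned on $[-b_j,b_j]$.

**Membership in the class.** Derivatives of $f_\theta$ of order at most $\ell$ are bounded by $Cc_0$, by summing a geometric series. If $s$ is an integer, the derivatives of order $s$ of the $\chi_j$ are supported in the disjoint shells $\{h_j/2\le\|u-x\|_\infty<h_j\}$. So those of $f_\theta$ are also bounded by $Cc_0$. If $s$ is not an integer, an increment of a derivative of order $\ell$ is at most
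$$Cc_0\sum_jh_j^{s-\ell}\min\bigl(1,\|u-u'\|/h_j\bigr)\le Cc_0\|u-u'\|^{s-\ell}.$$
Thus Assumption 1 holds for small $c_0$.

**The posterior.** Since $nh_J^d\ge2^{-d}\sqrt n\,L^{-1/4}$, the support of every $\chi_j$ contains at most $Cnh_j^d$ design points, except with probability $\kappa/4$. On such a design, every admissible $\theta$ satisfies
$$\Bigl(\sum_if_\theta(X_i)^2\Bigr)^{1/2}\le C\sum_jb_j\sqrt{nh_j^d}\le C\sqrt n\,\bar h^d=C.\tag{10}$$
The likelihood is proportional to
$$\exp\Bigl\{\sum_jS_j\theta_j-\frac1{2v}\sum_if_\theta(X_i)^2\Bigr\},\qquad S_j=\frac1v\sum_i\chi_j(X_i)Y_i.$$
By (10), the posterior is at least $c\,\Pi$ as a measure, where $\Pi$ is the product of the laws $\mathcal N(\eta^2S_j,\eta^2)$ conditioned on $[-b_j,b_j]$.

**Most levels remain uncertain.** Given the design and $\theta$, the vector with coordinates $S_j/\sqrt{nh_j^d}$ is Gaussian. Its means are bounded, by (10) and the Cauchy–Schwarz inequality. Its covariances are at most $C2^{-d|j-l|/2}$, so its covariance matrix has bounded norm. The chi-squared tail bound gives
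$$\sum_j\frac{S_j^2}{nh_j^d}\le C(J+L)\le CL$$
except with probability $\kappa/4$.

On this event, at least $J/2$ indices satisfy $S_j^2\le Cnh_j^dL/J$. For them, $\eta^2|S_j|\le Cc_1h_j^s\le b_j/2$ if $c_1$ is small. For small $c_1$ we also have $\eta^2\le Cc_1n^{-1/2}L^{-1/4}\le b_J^2/4$.

By Lemma 7, $f_\theta(x)=\sum_j\theta_j$ has variance at least $J\eta^2/14$ under $\Pi$. Hence, outside a set of data of probability $\kappa/2$, every prediction has posterior mean squared error at least
$$cJ\eta^2\asymp J^{3/2}(nL)^{-1/2}\asymp\psi_n(L).$$
The ratio argument in (9) completes the proof of Theorem 2. ∎

### C.4 Proof of Theorem 4

We use the following inequality of Brascamp and Lieb (1976). If a probability law has a log-concave density with respect to $\mathcal N(\mu,\Sigma)$, then its covariance matrix is at most $\Sigma$ in the positive semidefinite order.

Let $f_\theta(u)=\theta\chi((u-x)/\bar h)$ for $0\le\theta\le b=c_0\bar h^s$. Put $z_i=\chi((X_i-x)/\bar h)$ and $S(y)=\langle z,y\rangle/v$. Write $a(y)$ for the acceptance probability when the responses are $y$. Given acceptance, the responses have a law $Q_\theta$ with density
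$$a(y)\exp\Bigl\{\theta S(y)-\frac{\|y\|^2}{2v}-\Psi(\theta)\Bigr\},$$
where $\Psi(\theta)$ normalizes the density. The inequality above gives $\Psi''(\theta)=\operatorname{Var}_{Q_\theta}S\le\|z\|^2/v\le Cn\bar h^d$. Therefore, for small $c_0$,
$$\mathrm{KL}(Q_0\,\|\,Q_b)=\Psi(b)-\Psi(0)-b\Psi'(0)\le Cb^2n\bar h^d=Cc_0^2\le\tfrac12.$$

By Pinsker's inequality, $\int\min(dQ_0,dQ_b)\ge1/2$. Given the responses and acceptance, the law of $\widehat f(x)$ does not depend on $\theta$. Since $\widehat f(x)^2+(\widehat f(x)-b)^2\ge b^2/2$, one of the two conditional errors is at least $b^2/8=c\,r_n$. ∎

### C.5 Proof of Corollary 5

By (1), the excess risk equals $\Delta-\pi(x)(\Delta-\mathcal S(x))$.

Take $L=C(r_n/\Delta)^{1/\gamma}$ with $C$ large. Theorem 2 gives a rule with $\mathcal S(x)\le\Delta/2$ and $\pi(x)\ge e^{1-L}$. Its excess risk is at most $\Delta(1-e^{-L})$.

Now take $L=c'(r_n/\Delta)^{1/\gamma}$, with $c'$ so small that the lower bound (9) exceeds $\Delta$. The condition $\Delta\le c\,r_n$ ensures $L\ge2$. Use the constant variance $v=\lambda-\Delta$. For every rule, some admissible $f$ has either $\pi(x)<e^{1-L}$ or $\mathcal S(x)>\Delta$. In both cases the excess risk is at least $\Delta(1-e^{-L/2})$. ∎

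### C.6 Proof of Proposition 6

Use the bumps of Appendix C.1 with $h=\bar h$ and independent untruncated heights $\theta_k\sim\mathcal N(0,\eta^2)$, where $\eta=c_0\bar h^s$. Bounded overlap gives $\mathbb E\|f_\theta\|_{W^{s,q}}^q\le(C_qc_0)^q$. By Markov's inequality, for small $c_0$ the function $f_\theta$ leaves the Sobolev ball with probability at most $1/4$.

With probability tending to one, $I_k\le Cn\bar h^d\le\eta^{-2}$ for all $k$. On this event, given the data and the other heights, each $\theta_k$ is Gaussian with variance at least $\eta^2/2$. It is then at distance at least $\eta/3$ from any given number with probability above $0.6$.

Summing over the cell containing $\widehat x$, as in Lemma 9, we obtain $\mathbb P(|\widehat y-f_\theta(\widehat x)|\ge\eta/3)\ge1/2$. With probability at least $1/4$, this occurs while $f_\theta$ is in the ball. The worst-case risk is therefore at least $\eta^2/36$. The bound for $\overline{\mathcal S}$ follows by drawing $\widehat x$ from $P_X(\cdot\mid\mathcal A)$. ∎
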